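# Existence of Stabilizing Linear Coherent Quantum Controllers: An Exact Solvability Criterion for the Quantum Youla–Kučera Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sichani and Petersen parameterized the stabilizing linear coherent quantum controllers of a linear quantum plant by the stable solutions of a quadratic equation, and left open when such a controller exists. This paper gives a necessary and sufficient condition for every stabilizable and detectable plant in their setting. The controller has a prescribed number of field channels and an orthogonal feedthrough matrix, and its finite order is unrestricted. The condition depends on the defect of $(J,J)$-unitarity of the plant block seen by the controller. If the defect is indefinite at some frequency, a controller exists exactly when a Pick matrix attached to the blocking zeros of the defect is positive definite. If the defect is nonzero and semidefinite at every frequency, a controller exists exactly when two matrices computed from the plant have equally many negative eigenvalues. As a consequence, one auxiliary vacuum field suffices to stabilize every stabilizable and detectable plant in this setting.

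## 1. Introduction

A coherent quantum controller is itself a quantum system, so its transfer matrix must be physically realizable (PR). In the frequency domain, this means that it is $(J,J)$-unitary and has an orthogonal feedthrough matrix [1,3]. Because of this constraint, classical stabilizability and detectability do not guarantee that a stabilizing coherent controller exists.

Sichani and Petersen [1], extending their work with Vladimirov [2], described all stabilizing PR controllers by a set $\widehat{\mathcal Q}$ of Youla–Kučera parameters subject to a quadratic constraint. Their main theorem does not decide whether $\widehat{\mathcal Q}$ is empty. They proved a no-go result for plants whose controlled block is $(J,J)$-unitary, and posed the general existence question as an open problem.

Much of the related work allows additional fields. James, Nurdin and Petersen [4] realize strictly proper controllers by adding sufficiently many vacuum inputs. Vuglar and Petersen [5] find how many are needed for a given strictly proper realization: at least one per output field, and in general more. The recent $\mathcal H_\infty$ design of Zhang and Petersen [6] also uses auxiliary vacuum inputs. A numerical homotopy method that aims at a stabilizing controller is given in [7]. We know of no earlier necessary and sufficient condition for a fixed number of channels.

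The present paper determines exactly when $\widehat{\mathcal Q}$ is nonempty, for every stabilizable and detectable plant in the setting of [1] (Theorem 8). The test involves only matrices whose sizes are determined by the plant, and it requires no search for a stabilizing controller. It reveals obstructions beyond the no-go result of [1]. It also shows that one auxiliary vacuum field removes all of them, whatever the number of modes and channels (Corollary 10). As in [1], the controller may be unstable on its own and may have any finite order. We do not bound this order or the closed-loop decay rate.

Sections 2 and 3 fix the notation and the problem. Section 4 transforms the loop so that the controller is para-Hermitian. Section 5 finds invariants of the closed-loop polynomial. Sections 6 and 7 treat the semidefinite and indefinite cases. Section 8 contains the main theorem and its consequences, and Section 9 concludes. Two lemmas are proved in the appendices.

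## 2. Notation

Polynomials and rational matrices are real unless stated otherwise. We write $F^\sim(s)=F(-s)^{\rm T}$ and call $F$ *para-Hermitian* if $F^\sim=F$. For proper $F$, the characteristic polynomial of a minimal realization is $\chi_F$. Characteristic polynomials are taken up to nonzero constant factors.

The number of negative eigenvalues of a Hermitian matrix or form $X$ is $\kappa(X)$. The number of roots of a polynomial $h$ in the open right half-plane is $\nu(h)$. Zero counts as an imaginary number. A rational function *vanishes modulo* a polynomial $d$ if it vanishes at each root of $d$ with at least the same multiplicity. *Generic* means outside a proper algebraic subset. For even $\mu$, let
$$
J=I_{\mu/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad 
\mathcal J=\begin{bmatrix}0&I_\mu\\-I_\mu&0\end{bmatrix}.
$$

We use four classical facts.

**(F1)** If $Y$ and $CYC^*$ are nonsingular Hermitian matrices, then the form $Y^{-1}$ is nondegenerate on $\ker C$, and $\kappa(Y)=\kappa(CYC^*)+\kappa(Y^{-1}|_{\ker C})$.

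**(F2)** (Hermite; see [8].) If $h$ and $h^\sim$ are coprime, then the coefficient matrix of
$$B_h(z,w)=\frac{h(z)h(w)-h(-z)h(-w)}{z+w},$$
of order $\deg h$, is nonsingular and has $\nu(h)$ negative eigenvalues.

**(F3)** (Generalized positive real lemma [9,10].) Let $F=C(sI-A)^{-1}B$ be minimal, with $F+F^\sim\succeq0$ on the imaginary axis away from poles. Then there is a nonsingular symmetric $Y$ with $AY+YA^{\rm T}\preceq0$ and $YC^{\rm T}=B$. If $A$ has no imaginary eigenvalues, the inertia theorem gives $\kappa(Y)=\nu(\chi_F)$.

**(F4)** If $F^\sim=\pm F$ is proper with minimal realization $(A,B,C,D)$, then there is a nonsingular $Y=\mp Y^{\rm T}$ with $AY+YA^{\rm T}=0$ and $YC^{\rm T}=B$. This follows from uniqueness of the similarity between minimal realizations. In particular, $\chi_F$ is even if $F$ is para-Hermitian.

## 3. Coherent Quantum Feedback and Physical Realizability

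Consider the field-coupled loop of [1]. Denote the $\mu\times\mu$ block of the plant that faces the controller by
$$P=C_2(sI-A)^{-1}B_2+D.$$
We assume that $(A,B_2,C_2)$ is stabilizable and detectable, which is necessary for stabilization by any linear controller. The feedthrough matrix of the whole plant is orthogonal and symplectic, so $DJ=JD$. We use no other quantum property of the plant.

A proper $K$ is PR if and only if $K^\sim JK=J$ and $K(\infty)$ is orthogonal [1, Section 5]. We call a PR controller *admissible* if $\det(I-K(\infty)D)\neq0$. Since $DJ=JD$, the gain $e^{\phi J}$ is admissible for almost all $\phi$. An admissible $K$ is stabilizing exactly when its *closed-loop polynomial*
$$\chi=\chi_P\chi_K\det(I-KP)$$
is Hurwitz.

Let $\mathcal M,\mathcal N,U,V$ be the right factors of a doubly coprime factorization of $P=\mathcal N\mathcal M^{-1}$ over $\mathcal{RH}_\infty$. By the main theorem of [1], the stabilizing PR controllers are the matrices $K=(U+\mathcal MQ)(V+\mathcal NQ)^{-1}$ with $Q\in\widehat{\mathcal Q}$. Here $\widehat{\mathcal Q}$ consists of those $Q\in\mathcal{RH}_\infty$ for which
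$$(U+\mathcal MQ)^\sim J(U+\mathcal MQ)=(V+\mathcal NQ)^\sim J(V+\mathcal NQ),$$
the matrix $(V+\mathcal NQ)(\infty)$ is nonsingular, and $K(\infty)$ is orthogonal.

Now let $P=NM^{-1}$ be a coprime *polynomial* fraction, and put $n=\deg\chi_P$. The defect of $(J,J)$-unitarity is described by
$$\Psi=J-P^\sim JP,\qquad \Pi=M^\sim\Psi M=M^\sim JM-N^\sim JN .$$

Suppose $\Pi\ne0$, and let $d$ be the greatest common divisor of its entries. The roots of $d$ are the finite blocking zeros of $\Pi$. Since $\Pi^\sim=-\Pi$, we have $d^\sim=\pm d$, and so
$$d=mm^\sim d_0, \tag{1}$$
where $m$ has all its roots in the closed right half-plane and $d_0$ has only simple imaginary roots. At infinity, write $\Psi=\Psi_\rho s^{-\rho}+O(s^{-\rho-1})$ with $\Psi_\rho\neq0$. Define
$$
\ell_+=\lfloor\rho/2\rfloor+1,\qquad 
\ell=\begin{cases}\ell_+&\text{if $\rho$ is odd and }\Psi_\rho J=-J\Psi_\rho,\\ \ell_+-1&\text{otherwise,}\end{cases}\qquad r=\deg m+\ell. \tag{2}
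$$

We call the plant *indefinite* if the Hermitian matrix $i\Pi(i\omega)$ has eigenvalues of both signs for some real $\omega$. Otherwise we call it *semidefinite*; the sign may then depend on $\omega$.

## 4. Para-Hermitian Form of the Feedback Loop

**Lemma 1.** *Equip $\mathbb R^{2\mu}$ with a symplectic form. Given finitely many $\mu$-dimensional subspaces of $\mathbb C^{2\mu}$, the complexification of a generic real Lagrangian subspace is complementary to all of them.*

*Proof.* The complex Lagrangian Grassmannian is irreducible, and its real points are Zariski dense. It therefore suffices to find one complex Lagrangian complement to one subspace $\mathcal W$.

Let $L$ be isotropic, with $\dim L<\mu$ and $L\cap\mathcal W=L\cap\mathcal W^\perp=0$. The nonzero space $(L+\mathcal W)^\perp\subset\mathcal W^\perp$ is not contained in $L$, so $L^\perp\not\subset L+\mathcal W$. Likewise $L^\perp\not\subset L+\mathcal W^\perp$. Adjoin to $L$ a vector of $L^\perp$ outside both sums. Starting from $L=0$, this process ends with a Lagrangian complement. ∎

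Apply the lemma to the form $\operatorname{diag}(J,-J)$. Choose a real Lagrangian subspace complementary to the graph of $I$, and to the plant graph $\operatorname{ran}\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ at $0$, at $\infty$ and, if $\Pi\neq0$, at the roots of $d$. Let a real matrix $S$ with $S^{\rm T}\mathcal JS=\operatorname{diag}(J,-J)$ map it onto $0\oplus\mathbb R^\mu$. Put
$$
\mathcal G=S\begin{bmatrix}M\\N\end{bmatrix}=\begin{bmatrix}M_1\\N_1\end{bmatrix},\qquad G=N_1M_1^{-1},\qquad a=\det M_1,\qquad \Gamma=G-G^\sim. \tag{3}
$$
Then $G$ is proper, $a=\chi_G$ has degree $n$, and $\Pi=M_1^\sim\Gamma M_1$.

If $\Pi\neq0$, then $a$ is coprime to $sd$. The matrix $\Gamma$ vanishes modulo $d$ and has order exactly $\rho$ at infinity. Hence $d$ divides the polynomial matrix $aa^\sim\Gamma$, whose degree is $2n-\rho$. Together with (2), this gives
$$r\le n. \tag{4}$$

Let $K$ be admissible, and suppose that the upper block of $S\left[\begin{smallmatrix}K(\infty)\\I\end{smallmatrix}\right]$ is nonsingular. Then $S$ maps the controller graph to $\operatorname{ran}\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$, where $Z$ is proper and para-Hermitian and $(G-Z)(\infty)$ is nonsingular. The supposition holds on a dense subset of the connected group of orthogonal symplectic matrices. It can therefore be achieved by multiplying $K$ by an element of this group arbitrarily close to $I$, and this preserves stabilization.

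We call such $Z$ *admissible*. Whether a proper para-Hermitian $Z$ is admissible depends only on $Z(\infty)$. If $\mathcal K$ is a coprime polynomial basis of the graph of $Z$, then
$$\chi=\det[\mathcal G\ \ \mathcal K]=\chi_G\chi_Z\det(G-Z). \tag{5}$$

We also use the last expression to define the closed-loop polynomial for proper square $G,Z$ of any size, including size one, whenever $(G-Z)(\infty)$ is nonsingular. We say that $Z$ *stabilizes* $G$ if $\chi$ is Hurwitz. We call $Z$ *regular* if $\chi$ has simple roots and is coprime to $\chi^\sim$. In that case $\chi$ has no imaginary roots.

**Lemma 2.** *Let $G\ne G^\sim$ and $Z_1=Z_1^\sim$ be proper, without common poles, and with $(G-Z_1)(\infty)$ nonsingular. Let $\theta$ be an even polynomial of degree at least four, whose roots are simple, imaginary and not poles of $G$ or $Z_1$. Then $Z_1+L/\theta$ is regular for a generic para-Hermitian polynomial matrix $L$ with $\deg L<\deg\theta$.*

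The proof is in Appendix A. Taking $Z_1$ constant shows that, if $\Pi\ne0$, there are regular admissible controllers of arbitrarily large order.

## 5. Invariants of the Closed-Loop Polynomial

Let $\Pi\ne0$. For a nonzero polynomial $h$, put $\beta_h=h^\sim/h$. Then $\beta_h(\infty)=(-1)^{\deg h}$, and near infinity
$$\log\frac{\beta_h(s)}{\beta_h(\infty)}=\sum_{k\text{ odd}}t_k(h)s^{-k}.$$

For $h,h'$ coprime to $d$, write $h\equiv_j h'$ if $\beta_h-\beta_{h'}$ vanishes modulo $d$ and is $O(s^{-2j-1})$. The condition at infinity says that the degrees have equal parity and that $t_k(h)=t_k(h')$ for odd $k<2j$. Directly from the definition,
$$h+db\equiv_j h\qquad\text{for every polynomial $b$ with }\deg(db)<\deg h-2j. \tag{6}$$

**Lemma 3.** *The closed-loop polynomials of admissible controllers have the following properties.*

*(a) If $\chi$ is coprime to $\chi^\sim$, then it is coprime to $d$.*

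*(b) Any two of them that are coprime to $d$ satisfy $\chi\equiv_\ell\chi'$.*

*(c) If $\ell<\ell_+$, then the values $t_{2\ell+1}(\chi)$ for regular admissible controllers are dense in $\mathbb R$.*

*Proof.* Write $Z=Z_nZ_d^{-1}$ as a coprime polynomial fraction. Since $\chi_Z$ is even, (5) gives
$$\chi/a=\det(GZ_d-Z_n),\qquad \chi^\sim/a^\sim=\det(G^\sim Z_d-Z_n).$$
As $\Gamma$ vanishes modulo $d$, it follows that $d$ divides $\chi a^\sim-\chi^\sim a$. Moreover, $\deg\chi-n$ is even, and
$$\beta_\chi/\beta_a=\det(I-\Gamma T),\qquad T=(G-Z)^{-1}. \tag{7}$$
Thus $t_k(\chi)=t_k(a)$ for odd $k<\rho$. The divisibility and these equalities extend by continuity to every admissible $K$. This proves (a), and it proves (b) when $\ell<\ell_+$. It remains to examine $t_{2\ell_+-1}$.

Let $\rho$ be even. Take $Z=Z_\infty+\Omega/s$, with $Z_\infty$ admissible and $\Omega$ antisymmetric. The derivative of $\log\beta_\chi$ in an antisymmetric direction $\Omega'$ is
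$$s^{-1}\operatorname{tr}\big((T-T^\sim)\Omega'\big)=-s^{-1}\operatorname{tr}(T^\sim\Gamma T\Omega').$$
The leading coefficient of $T^\sim\Gamma T$, at $s^{-\rho}$, is nonzero, antisymmetric and independent of $\Omega$. Hence $t_{\rho+1}(\chi)$ is a nonconstant affine function of $\Omega$.

Let $\rho$ be odd. Then $\Psi_\rho$ is symmetric. Also $D$ is symplectic and commutes with $J$, so it is orthogonal. The identities $\det K=\pm\beta_{\chi_K}$ and $(I-KP)^\sim JKP=\Psi-J(I-KP)$ give
$$\beta_\chi=\pm\frac{\beta_{\chi_P}}{\det P}\det\big(I+J\Psi(I-KP)^{-1}\big).$$
By the Cayley transform, $(I-K(\infty)D)^{-1}=\frac12I+\Sigma J$, where $\Sigma$ ranges over all symmetric matrices commuting with $J$. Consequently
$$t_\rho(\chi)=\text{const}-\operatorname{tr}(\Psi_\rho\Sigma).$$
This is independent of $K$ exactly when $\Psi_\rho$ anticommutes with $J$, which completes (b). Otherwise, constant admissible $Z$ attain a dense set of values.

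In both cases with $\ell<\ell_+$, a dense set of values is attained by controllers that share no pole with $G$. Lemma 2 with small $L$, together with (7), now gives (c). ∎

Let $\lambda_1,\dots,\lambda_r$ be the following linear functionals of a rational function without poles at the roots of $m$: the $\deg m$ coefficients of its remainder modulo $m$, and its coefficients of $s^{-1},\dots,s^{-\ell}$ at infinity. For $h$ coprime to $d$, define the real symmetric *Pick matrix*
$$
\mathsf P(h)=\left[\lambda_i^{(z)}\lambda_j^{(w)}\,\frac{1-\beta_h(z)\beta_h(w)}{z+w}\right]_{i,j=1}^r, \tag{8}
$$
where the superscript indicates the variable acted on. An empty matrix counts as positive definite.

**Lemma 4.** *(a) If $h\equiv_\ell h'$, then $\mathsf P(h)=\mathsf P(h')$.*

*(b) Let $h$ be coprime to $dh^\sim$, with $\deg h\ge r$. If $h$ is Hurwitz, then $\mathsf P(h)\succ0$. If $\mathsf P(h)\succ0$, then the quadratic form*
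$$w\mapsto\sum_{h(z)=0}\operatorname*{res}_{s=z}\frac{(mw)^\sim\, mw}{hh^\sim} \tag{9}$$
*on polynomials of degree less than $\deg h-r$ has $\nu(h)$ negative eigenvalues.*

*Proof.* (a) The kernel in (8) equals
$$\beta_h(w)\,\frac{\beta_h(-w)-\beta_h(z)}{z+w},$$
and the second factor is, up to sign, a divided difference. The coefficients selected in (8) therefore involve only the remainder of $\beta_h$ modulo $mm^\sim$ and its coefficients of $s^{-k}$ for $k<2\ell$.

(b) On polynomials of degree less than $\deg h$, put
$$q(v,v')=\sum_{h(z)=0}\operatorname*{res}_{s=z}\frac{v^\sim v'}{hh^\sim}.$$
For $w$ not a root of $h$,
$$q(B_h(\cdot,w),v)=h(w)\sum_{h(z)=0}\operatorname*{res}_{s=z}\frac{v(s)}{h(s)(w-s)}=v(w).$$
So the matrix of $q$ is the inverse of that of $B_h$.

The $r$ functionals $v\mapsto\lambda_i(v/h)$ have common kernel $\{mw:\deg w<\deg h-r\}$, so they are independent. Their Gram matrix with respect to $B_h$ is $\mathsf P(h)$. Both assertions now follow from (F1) and (F2). ∎

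By Lemmas 3 and 4, the matrix $\mathsf P:=\mathsf P(\chi)$ depends only on the plant. It can be computed from any admissible controller whose $\chi$ is coprime to $d$, whether or not that controller stabilizes.

## 6. Stabilization in the Semidefinite Case

In this section $G$ is any proper $\mu\times\mu$ matrix, and $\mu=1$ is allowed. We make the following assumption on $\Gamma=G-G^\sim$.

**(S)** $\Gamma\neq0$ and $\Gamma(\infty)=0$. Moreover, $\Gamma/\delta\succeq0$ on the imaginary axis for an odd polynomial $\delta$ of degree $2e-1$, whose roots are simple, imaginary and not poles of $G$.

Since $\delta(i\omega)/i$ changes sign at each root, $\Gamma$ vanishes at the roots of $\delta$. Take a minimal realization $(A_G,B_G,C_G,G(\infty))$ of $G$, and put
$$\widetilde G=C_G(sI-A_G)^{-1}\delta(A_G)^{-1}B_G.$$
This is $G/\delta$ with its partial fractions at the roots of $\delta$ removed. These fractions have Hermitian residues, so $\widetilde G+\widetilde G^\sim=\Gamma/\delta=O(s^{-2e})$. By (F3), we may fix a nonsingular symmetric $Y$ with
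$$A_GY+YA_G^{\rm T}\preceq0,\qquad YC_G^{\rm T}=\delta(A_G)^{-1}B_G. \tag{10}$$

For $F=\sum_{j\ge0}F_js^{-j-1}$, let $\mathsf H(F)=[(-1)^iF_{i+j}]_{i,j=0}^{e-1}$. Define the symmetric matrix
$$\mathsf H=\mathsf H(\widetilde G)=\big[(-1)^iC_GA_G^{i+j}\delta(A_G)^{-1}B_G\big]_{i,j=0}^{e-1}. \tag{11}$$

For $\delta=-s$, the inequality in (S) is the negative imaginary frequency condition. The Lyapunov argument below is in the spirit of the stability theorem of Lanzon and Petersen [11] for that class.

**Lemma 5.** *Under (S), a proper para-Hermitian $Z$ stabilizing $G$ exists if and only if $\kappa(Y)=\kappa(\mathsf H)$. In that case, $(G-Z)(\infty)$ can be prescribed as any sufficiently small definite matrix whose sign is $(-1)^e$ times that of the leading coefficient of $\delta$.*

*Proof.* **Step 1: an inertia formula.** Let $p$ range over the roots of $\delta$ and $\infty$. Let $X_p$ be nonsingular Hermitian matrices with $X_{-p}=\overline{X_p}$ and $X_\infty$ real. Let $W=-W^\sim$ be strictly proper, with a matrix $Y_W$ as in (F4). Suppose that
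$$R:=\widetilde G+W+\sum_{p\ne\infty}\frac{X_p}{s-p}=(-1)^eX_\infty s^{1-2e}+O(s^{-2e}). \tag{12}$$
Then $Z=G-\delta R$ is proper and para-Hermitian. It differs from $-\delta W$ by a polynomial. Hence its closed-loop polynomial $\chi$ divides
$$\widehat\chi=\chi_G\chi_W\delta^\mu\det R,$$
with equality if $W$ has no pole at a root of $\delta$.

Realize $R$ as the parallel connection $(\mathbf A,\mathbf B,\mathbf C)$ of its summands, using $(pI,X_p,I)$ for $X_p/(s-p)$. The matrix $\mathbf Y=\operatorname{diag}(Y,Y_W,(X_p)_{p\neq\infty})$ satisfies
$$\mathbf A\mathbf Y+\mathbf Y\mathbf A^*=-\Lambda\Lambda^*,\qquad \mathbf Y\mathbf C^*=\mathbf B$$
for some $\Lambda$. Thus $\mathbf C(sI-\mathbf A)^{-1}\Lambda$ is a spectral factor of $R+R^\sim=O(s^{-2e})$, and so $\mathbf C\mathbf A^i\Lambda=0$ for $i\le e-2$. The Lyapunov equation then gives
$$\mathbf C\mathbf A^i\mathbf Y\mathbf A^{*j}\mathbf C^*=(-1)^j\mathbf C\mathbf A^{i+j}\mathbf B\qquad(i+j\le2e-2).$$

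Let $\mathbf O$ have the block rows $\mathbf C\mathbf A^i$, $0\le i\le2e-2$. By (12), the matrix $\mathbf O\mathbf Y\mathbf O^*$ is block anti-triangular. Its anti-diagonal blocks are $\pm X_\infty$, and its central block is $-X_\infty$. It is therefore nonsingular, with $e\mu-\kappa(X_\infty)$ negative eigenvalues. By (F1), the form $\mathbf X=\mathbf Y^{-1}|_{\ker\mathbf O}$ is nondegenerate, and
$$\kappa(\mathbf X)=\kappa(Y)+\kappa(Y_W)+\sum_p\kappa(X_p)-e\mu. \tag{13}$$

The zero dynamics of this realization is the restriction of
$$\mathbf A_0=\mathbf A-\mathbf B(\mathbf C\mathbf A^{2e-2}\mathbf B)^{-1}\mathbf C\mathbf A^{2e-1}$$
to $\ker\mathbf O$. Its characteristic polynomial is $\det(sI-\mathbf A)\det R=\widehat\chi$. For $x\in\ker\mathbf O$ we have $x^*\mathbf Y^{-1}\mathbf B=0$, and hence $\operatorname{Re}x^*\mathbf Y^{-1}\mathbf A_0x\le0$.

Thus $\mathbf X$ is nonincreasing along the zero dynamics. If $\widehat\chi$ is Hurwitz, then $\kappa(\mathbf X)=0$. If $\kappa(\mathbf X)=0$, then $\widehat\chi$ has no root in the open right half-plane.

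Finally, identify $w=(w_0,\dots,w_{e-1})\in\mathbb C^{e\mu}$ with the polynomial $\sum w_js^j$, and put $w(\infty)=w_{e-1}$. Equation (12) gives
$$w^*\mathsf H(W)w=-w^*\mathsf Hw-\sum_pw(p)^*X_pw(p). \tag{14}$$

**Step 2: necessity.** Let the coprime fraction $Z=Z_nZ_d^{-1}$ stabilize $G$. At imaginary points, $Z_d^*Z_n$ is Hermitian, so $Z_d+iZ_n$ is nonsingular. For small real $\epsilon\ne0$, the stabilizing controller $Z(I+\epsilon Z)^{-1}$ therefore has no pole at a root of $\delta$. Replace $Z$ by it. The partial fraction expansion of $R=(G-Z)/\delta$ now has the form (12), with $\widehat\chi=\chi$. Hence $\kappa(\mathbf X)=0$.

Take a maximal $\mathsf H$-nonnegative subspace. Within it, require each $w(p)$ to lie in a fixed maximal $X_p$-positive subspace. The resulting space has dimension at least $e\mu-\kappa(\mathsf H)-\sum_p\kappa(X_p)$. By (14), $\mathsf H(W)$ is negative definite on it, since a nonzero $w$ cannot vanish at all roots of $\delta$.

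By (F4), $\mathsf H(W)=OY_WO^{\rm T}$, where $O$ has the block rows $C_W(-A_W)^i$, $0\le i<e$. So $\kappa(Y_W)$ is at least the dimension just found, and (13) yields $\kappa(Y)\le\kappa(\mathsf H)$. The reverse inequality always holds, as Step 3 will show.

**Step 3: construction.** Choose all $X_p\succ0$ sufficiently small. Then (12) prescribes the coefficients $W_0,\dots,W_{2e-2}$, and they satisfy $W_j^{\rm T}=(-1)^jW_j$. By (14), the matrix $H_0=[(-1)^iW_{i+j}]_{i,j=0}^{e-1}$ is nonsingular, with $\kappa(H_0)=e\mu-\kappa(\mathsf H)$.

Put $W_{2e-1}=0$. The matrix $H_1=[(-1)^iW_{i+j+1}]_{i,j=0}^{e-1}$ is antisymmetric. With $E_j$ the $j$th block column of the identity, set
$$A_W=H_0^{-1}H_1,\qquad B_W=E_0,\qquad C_W=E_0^{\rm T}H_0,\qquad Y_W=H_0^{-1}.$$
These matrices satisfy the equations in (F4). Since $A_WE_j=E_{j+1}$ for $j\le e-2$, the realization is minimal and has the prescribed coefficients. Formula (13) becomes
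$$\kappa(\mathbf X)=\kappa(Y)-\kappa(\mathsf H),$$
which proves the reverse inequality needed in Step 2.

Assume now that $\kappa(Y)=\kappa(\mathsf H)$. It remains to remove imaginary closed-loop roots. Since $G$ has no pole at $0$, multiplying $A_W$ by a suitable number close to $1$ separates the poles of $W$ from those of $G$. Keep $X_\infty$ fixed, and solve the Vandermonde system (12) again for the remaining $X_p$. They stay positive definite. Call the resulting controller $Z_1$.

Take $\theta$ as in Lemma 2 and coprime to $\delta\chi_W$. Passing to $Z_1+L/\theta$ adds $-L/(\theta\delta)=O(s^{-2e})$ to $R$. For a nonempty open set of small $L$, the added residues at the roots of $\theta$ are positive definite and all $X_p$ remain so. Then $\kappa(Y_W)$ is unchanged and $\kappa(\mathbf X)=0$. For generic $L$ in this set, $\chi$ also has no imaginary roots, so it is Hurwitz. The last assertion of the lemma follows from $G-Z=\delta R$ and (12). ∎

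## 7. Stabilization in the Indefinite Case

Indefiniteness enters through the next lemma, which is proved in Appendix B.

**Lemma 6.** *Let $H=\varepsilon H^\sim$, $\varepsilon=\pm1$, be a polynomial matrix with $H(z)\neq0$ for all $z\in\mathbb C$. Suppose that $\sqrt\varepsilon\,H(i\omega)$ is indefinite for some real $\omega$. Let $\mathcal F\subset\mathbb C\setminus\{0\}$ be finite. Then there is a polynomial vector $u$ such that $\pi=u^\sim Hu$ is nonzero, has only simple imaginary roots, has no root in $\mathcal F$, and satisfies*
$$\deg\pi\ge2\deg u+\deg H-1.$$

**Lemma 7.** *If the plant is indefinite and $\mathsf P\succ0$, then a stabilizing PR controller exists.*

*Proof.* **Step 1: a Hurwitz polynomial with the right invariants.** Take a regular admissible controller whose closed-loop polynomial $\chi_1$ has degree $n_1\ge\deg d+2\ell_++2$. Put $e=n_1-r$. Choose an odd multiple $\delta$ of $d_0$, of degree $2e-1$, with simple imaginary roots. Partial fractions give a strictly proper scalar function $g=b/\chi_1$, in lowest terms, with
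$$g-g^\sim=\frac{\delta mm^\sim}{\chi_1\chi_1^\sim}.$$

The function $g$ satisfies (S), and $\widetilde g+\widetilde g^\sim=mm^\sim/(\chi_1\chi_1^\sim)$. Its matrix (11) therefore represents the form (9) for $h=\chi_1$. By Lemma 4 and (F3), $\kappa(\mathsf H)=\nu(\chi_1)=\kappa(Y)$.

Lemma 5 now gives even polynomials $x,y$ such that $h_0=xb-y\chi_1$ is Hurwitz, of degree $n_1+\deg x$. We have
$$h_0\chi_1^\sim-h_0^\sim\chi_1=x\delta mm^\sim,\qquad \deg(\delta mm^\sim)=2n_1-2\ell-1.$$
It follows that $h_0$ is coprime to $d$ and that $h_0\equiv_\ell\chi_1$.

If $\ell=\ell_+$, put $\chi_0=\chi_1$. Otherwise, add to $h_0$ a small term $\epsilon s^jd$ of degree $\deg h_0-2\ell-1$. This preserves the Hurwitz property and, by (6), the class under $\equiv_\ell$. It changes $t_{2\ell+1}$ by a nonzero multiple of $\epsilon$. By Lemma 3(c), we can make this coefficient equal to that of a regular admissible controller.

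In either case we obtain a regular admissible $Z_0$, with closed-loop polynomial $\chi_0$ of degree $n_0$, and a Hurwitz polynomial $h_0$ such that
$$h_0\equiv_{\ell_+}\chi_0,\qquad \deg h_0\ge\deg d+2\ell_++2. \tag{15}$$

**Step 2: a vector in the plant graph.** Let $\mathcal K_0$ be a coprime polynomial basis of the graph of $Z_0$. The projection onto the plant graph along the controller graph is
$$F=[\mathcal G\ \ 0][\mathcal G\ \ \mathcal K_0]^{-1}=\begin{bmatrix}I\\G\end{bmatrix}(G-Z_0)^{-1}[-Z_0\ \ I].$$
It is proper. Its poles are the roots of $\chi_0$; they are simple and have residues of rank one. Put $E_0=I-F$. Since $Z_0$ is para-Hermitian, $E_0^\sim\mathcal JE_0=0$, that is,
$$F^\sim\mathcal JF=\mathcal JF+F^\sim\mathcal J-\mathcal J. \tag{16}$$

Consider the polynomial matrix $H=\chi_0\chi_0^\sim F^\sim\mathcal JF$. We have $F^\sim\mathcal JF=F_1^\sim\Gamma F_1$, where the upper half $F_1$ of $F$ has a proper right inverse. Hence $d$ divides $H$, and $\deg H=2n_0-\rho$.

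The identity $\mathcal G^\sim H\mathcal G=\chi_0\chi_0^\sim\Pi$ shows that $iH$ is indefinite somewhere on the imaginary axis. It also shows that $H/d$ does not vanish away from the roots of $\chi_0\chi_0^\sim$. At a root $z$ of $\chi_0$, (16) gives
$$H(z)=\chi_0^\sim(z)\,\mathcal J\,(\chi_0F)(z)\ne0.$$
The roots of $\chi_0^\sim$ are covered by symmetry.

Apply Lemma 6 to $H/d$, with $\mathcal F$ the set of nonzero roots of $d$. The polynomial vector $v=\chi_0Fu$ then satisfies
$$f:=v^\sim\mathcal Jv=d\pi,\qquad vv^\sim/f=O(s^{\rho+1}). \tag{17}$$
Since $f$ is odd, we have $\pi=\pi_1$ if $d$ is odd and $\pi=s\pi_1$ if $d$ is even. Here $\pi_1$ is even, is coprime to $sd$, and has simple imaginary roots.

**Step 3: interpolation at the roots of $\pi_1$.** Add to $h_0$ a small generic term $(\alpha_0+\alpha_1s)d$. This preserves (15), and makes $\chi_0(p)/h_0(p)$ nonreal at every root $p$ of $\pi_1$.

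Given signs $\varsigma_p=\varsigma_{-p}\in\{\pm1\}$, choose a polynomial $b_1$ with $\deg b_1<\deg\pi_1$ and $d(p)b_1(p)=\varsigma_p\chi_0(p)$ at these roots. Put
$$h=\pi_1h_0+\epsilon\,d\,b_1.$$
For small $\epsilon>0$, the roots of $h$ consist of roots close to those of $h_0$ and of the points
$$p-\epsilon\,\frac{\varsigma_p\chi_0(p)}{\pi_1'(p)h_0(p)}+O(\epsilon^2).$$
The number $\pi_1'(p)$ is imaginary and nonzero, so the fraction has a nonzero real part. Choose the signs so that $h$ is Hurwitz.

By (6) and (15), $h\equiv_{\ell_+}\chi_0$. The polynomial $h^\sim\chi_0-h\chi_0^\sim$ is thus divisible by $d$. It vanishes at the roots of $\pi_1$, where $h/\chi_0$ is real. It is also odd, so it is divisible by $sd$ when $d$ is even. Hence it is divisible by $f$.

**Step 4: the controller.** We apply a unitary quasi-reflection to the controller graph. Define
$$\beta=\frac{h^\sim\chi_0}{h\chi_0^\sim},\qquad \tau=\frac{\beta-1}{f},\qquad \sigma=I+\tau vv^\sim\mathcal J.$$
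By Step 3, $h\chi_0^\sim\tau$ is a polynomial. From $\beta\beta^\sim=1$ and $f^\sim=-f$ we get $\tau-\tau^\sim-\tau\tau^\sim f=0$, and so $\sigma^\sim\mathcal J\sigma=\mathcal J$. Also $\beta-1=O(s^{-2\ell_+-1})$ and $2\ell_++1\ge\rho+2$, so (17) gives $\sigma(\infty)=I$.

Thus $\sigma$ maps the graph of $Z_0$ onto the graph of a proper para-Hermitian $Z$ with $Z(\infty)=Z_0(\infty)$. This $Z$ is admissible. The range of $\sigma-I$ lies in the plant graph. The projection onto the graph of $Z$ along the plant graph is therefore
$$E=\sigma E_0=E_0+\tau v\,v^\sim\mathcal JE_0 .$$

In the closed right half-plane, $E$ can have poles only at roots of $\chi_0\chi_0^\sim$. Both kinds are removable.

- At a root $z$ of $\chi_0$, the matrix $\sigma$ has no pole, and $\sigma(z)v(z)=\beta(z)v(z)=0$. Since $f(z)\ne0$, the vector $v(z)$ is nonzero and spans the range of the residue of $E_0$. So the pole cancels.
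- At a root of $\chi_0^\sim$, the matrix $E_0$ has no pole and $\tau$ has at most a simple one. By (16), $v^\sim\mathcal JE_0=\chi_0^\sim u^\sim\mathcal JE_0$, which vanishes there.

Let $\mathcal K$ be a coprime polynomial basis of the graph of $Z$. The identities $E\mathcal G=0$ and $E\mathcal K=\mathcal K$ show that $[\mathcal G\ \ \mathcal K]$ is nonsingular throughout the closed right half-plane. By (5), $Z$ is stabilizing. ∎

## 8. Solvability of the Quantum Youla–Kučera Constraint

**Theorem 8.** *Let $(A,B_2,C_2)$ be stabilizable and detectable, and let $DJ=JD$. Exactly one of the following cases occurs.*

*(i) $\Pi=0$. Then $\widehat{\mathcal Q}\ne\emptyset$ if and only if $P$ is constant.*

*(ii) The plant is indefinite. Then $\widehat{\mathcal Q}\ne\emptyset$ if and only if $\mathsf P\succ0$, where $\mathsf P$ is the Pick matrix of Section 5, of order $r\le n$.*

*(iii) $\Pi\neq0$ and the plant is semidefinite. Then the matrix $G$ in (3) satisfies (S) with $\delta=d_0$ or $\delta=-d_0$, and $\widehat{\mathcal Q}\ne\emptyset$ if and only if*
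$$\kappa(Y)=\kappa(\mathsf H).$$
*Here $Y$ is any nonsingular symmetric solution of (10), and $\mathsf H$ is given by (11). If $G$ has no imaginary poles, then $\kappa(Y)$ is the number of its unstable poles.*

*Proof.* By the main theorem of [1], $\widehat{\mathcal Q}\neq\emptyset$ exactly when a stabilizing PR controller exists.

(i) This is the no-go result of [1, Section 7], with the constant case made explicit. Here $G=G^\sim$, so (5) is an even polynomial of degree at least $n$. It is not Hurwitz if $n>0$. If $n=0$, every constant admissible controller stabilizes.

(ii) The closed-loop polynomial of a stabilizing controller is coprime to $d$ by Lemma 3(a), and has degree at least $r$ by (4). Lemma 4(b) gives $\mathsf P\succ0$. The converse is Lemma 7.

(iii) The matrix $\Pi_0=\Pi/d$ vanishes nowhere. On the imaginary axis, $\Pi_0$ is Hermitian and semidefinite if $d$ is odd, and the same holds for $i\Pi_0$ if $d$ is even. So $\operatorname{tr}\Pi_0$ has no imaginary root. If $d$ were even, $\Pi_0(0)$ would be antisymmetric and hence traceless. Therefore $d$ is odd, and $\Pi_0$ has a constant sign on the axis. By (1), $\Gamma/\delta\succeq0$ for one of $\delta=\pm d_0$.

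The matrix $i\Psi(\infty)$ is semidefinite and traceless, so it is zero. Thus (S) holds, and $D$ is orthogonal and symplectic. Necessity follows from Lemma 5.

For sufficiency, we must check that Lemma 5 permits an admissible feedthrough matrix. Let $Z_\phi$ correspond to $K_\phi=D^{-1}e^{\phi J}$ for small $\phi$. Let $C_\phi$ be the upper block of $S\left[\begin{smallmatrix}K_\phi\\I\end{smallmatrix}\right]$. At $\phi=0$ this block is nonsingular and $Z_\phi=G(\infty)$. Hence
$$C_\phi^{\rm T}\big(G(\infty)-Z_\phi\big)C_0=K_\phi^{\rm T}JD^{-1}-J=\phi I+O(\phi^2).$$
So $G(\infty)-Z_\phi$ is arbitrarily small and definite, with the sign of $\phi$. Apply Lemma 5 with $Z(\infty)=Z_\phi$. ∎

**Corollary 9.** *Under the assumptions of Theorem 8, suppose that $D$ is not orthogonal and that $d$ has only simple imaginary roots, or no roots. Then a stabilizing PR controller exists.*

*Proof.* The matrix $i\Psi(\infty)=iJ(I-D^{\rm T}D)$ is nonzero and traceless. So the plant is indefinite and $\rho=0$. Since $m$ is constant, $r=0$ and $\mathsf P$ is empty. ∎

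**Corollary 10.** *Under the assumptions of Theorem 8, the plant can be stabilized by a PR controller with a single auxiliary vacuum input field and a single unused output field. The least number of auxiliary fields is therefore zero or one, and Theorem 8 decides which.*

*Proof.* Such a controller faces the block $\operatorname{diag}(P,0_{2\times2})$. The defect of this block has the constant diagonal block $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, so $d=1$. Its feedthrough matrix is not orthogonal, and Corollary 9 applies. ∎

The realizations in [4,5] use at least $\mu/2$ auxiliary fields. Corollary 10 avoids that bound because the controller need not be strictly proper from the plant output to the plant input.

**Example 11.** Let $\mu=2$, $0<c<\lambda$, and
$$P=c\big((s-\lambda)I-\omega_0J\big)^{-1}.$$
This is a transmission block of an unstable mode with detuning $\omega_0$, coupled to two lossy ports and one amplifying port. Here
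$$\Pi=(\lambda^2-c^2+\omega_0^2-s^2)J-2\omega_0sI.$$
If $\omega_0\ne0$, then $d=1$, and Corollary 9 gives a stabilizing PR controller.

If $\omega_0=0$, then $\ell=0$ and $m=s-z$, where $z=\sqrt{\lambda^2-c^2}$. The gain $K=I$ gives $\chi=(s-\lambda-c)^2$. So $\beta_\chi(z)>1$, and
$$\mathsf P=\frac{1-\beta_\chi(z)^2}{2z}<0.$$
Thus no PR controller of any finite order stabilizes the resonant plant without an auxiliary field, although $P$ is minimal and is not $(J,J)$-unitary. Any nonzero detuning removes the obstruction.

## 9. Conclusion

For stabilizable and detectable plants, Theorem 8 decides whether the parameter set of [1] is empty. In the indefinite case, the only obstruction is a scalar interpolation condition at the blocking zeros of the defect, including infinity. In the semidefinite case, it is an inertia condition. One auxiliary vacuum field removes every obstruction. The constructions may produce controllers of high order and lightly damped closed-loop modes. The least order and the attainable decay rates are not determined here.

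## Appendix A. Generic Para-Hermitian Controllers

Both appendices use the following dimension count. Suppose that an algebraic condition involves a complex parameter vector and a point $z\in\mathbb C$. Suppose that, for fixed $z$, it has codimension at least two in the parameters, except at finitely many $z$ where the codimension is at least one. Then the set of pairs satisfying it has smaller dimension than the parameter space. So a generic real parameter satisfies it for no $z$.

*Proof of Lemma 2.* Write $G_1=G-Z_1=N_2M_2^{-1}$ as a coprime polynomial fraction. Since the poles are disjoint, $\det M_2=\chi_G\chi_{Z_1}$. If $L$ is nonsingular at the roots of $\theta$, which holds generically, the closed-loop polynomial is
$$\chi_L=\det(\theta N_2-LM_2).$$
Allow $L$ to have complex coefficients, subject to $L(-s)^{\rm T}=L(s)$.

For each fixed $z$, the value $\chi_L(z)$ is not identically zero in $L$. If $\theta(z)=0$, take $L=I$. Otherwise, Lemma 1 provides a suitable constant symmetric $L$.

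Now exclude the finitely many points $z$ where $z\theta(z)=0$, where $G_1$ or $G_1^\sim$ has a pole, or where $G_1(z)=G_1^\sim(z)$. By Hermite interpolation at $\pm z$, the value $X$ and the derivative of $L/\theta$ at $z$ are arbitrary matrices.

The equations $\chi_L(z)=\chi_L(-z)=0$ read
$$\det(G_1(z)-X)=\det(G_1^\sim(z)-X)=0.$$
They define two distinct irreducible hypersurfaces, whose intersection has codimension at least two.

With $\Xi=G_1-L/\theta$, the equations $\chi_L(z)=\chi_L'(z)=0$ read
$$\det\Xi(z)=0,\qquad \operatorname{tr}\big(\operatorname{adj}\Xi(z)\,\Xi'(z)\big)=0.$$
The first polynomial is irreducible and does not divide the second, so the codimension is again at least two. The dimension count completes the proof. ∎

## Appendix B. Values of Indefinite Para-Hermitian Forms

The matrices in Step 2 below form an order in a quaternion algebra. The transitivity proved there is related to Yamasaki's strong approximation theorem [12]. We give a direct proof, which also controls degrees and root multiplicities.

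*Proof of Lemma 6.* **Step 1: reduction to a norm form.** We claim that a generic polynomial vector $u_1$ of degree three has the following properties, where $f=u_1^\sim Hu_1$:

- $Hu_1$ vanishes nowhere;
- $f$ has simple roots, none of them in $\mathcal F$;
- $\deg f\ge\deg H+5$.

By indefiniteness, $H(z)$ has rank at least two outside a finite set, and it has rank at least one everywhere. The dimension count gives the first property.

For $z\neq0$, the values and first derivatives of $u_1$ at $\pm z$ are independent, and $f(z)=u_1(-z)^{\rm T}H(z)u_1(z)$ is a nonzero bilinear form in the values. The derivative $f'(z)$ is a nonconstant affine function of $u_1'(\pm z)$, unless both $H(z)u_1(z)$ and $u_1(-z)^{\rm T}H(z)$ vanish. So the condition $f(z)=f'(z)=0$ has codimension at least two.

At zero, $f(0)$ is a nonzero polynomial in the coefficients of $u_1$ if $H(0)$ is symmetric, and $f'(0)$ is one if $H(0)$ is antisymmetric. The same argument with the leading coefficient of $H$ gives the degree bound. This proves the claim.

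Choose $\omega_1>0$ at which $\sqrt\varepsilon\,H(i\omega_1)$ is indefinite and $f(i\omega_1)\ne0$. By interpolation, choose a polynomial vector $u_2$ with two properties. First, $c=u_1^\sim Hu_2$ is nonzero at all nonimaginary roots of $f$. Second, the Hermitian form $\sqrt\varepsilon\,H(i\omega_1)$ takes opposite signs on $u_1(i\omega_1)$ and $u_2(i\omega_1)$. Put
$$u_3=fu_2-cu_1,\qquad \Delta=cc^\sim-\varepsilon f\,u_2^\sim Hu_2.$$
Then $u_1^\sim Hu_3=0$ and $u_3^\sim Hu_3=-f\Delta$.

The polynomial $\Delta$ is even and is nonzero at the nonimaginary roots of $f$. It is positive on a set $\pm i\mathcal I$, where $\mathcal I\subset(0,\infty)$ is an open interval. Shrink $\mathcal I$ so that $\pm i\mathcal I$ avoids $\mathcal F$ and the roots of $f$.

Write $f=f_0f_+f_+^\sim$, where $f_0$ has imaginary roots and $f_+$ has its roots in the open right half-plane. Suppose that polynomials $x,y$ satisfy
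$$x(z)=c(z)y(z)\qquad\text{at every root $z$ of }f_+. \tag{18}$$
Then $u=(xu_1+yu_3)/f_+$ is a polynomial vector, and
$$u^\sim Hu=f_0\,(xx^\sim-\Delta yy^\sim).$$

Fix $k$ with $2k-1>\max(\deg\Delta,\deg u_3)$. If $y/x=O(s^{1-2k})$, then
$$\deg(u^\sim Hu)-2\deg u=\deg f-6\ge\deg H-1.$$
It therefore suffices to satisfy (18) with $y/x=O(s^{1-2k})$, and with all roots of $xx^\sim-\Delta yy^\sim$ simple and in $\pm i\mathcal I$.

**Step 2: a transitive action.** The matrices
$$\mathsf M(x,y)=\begin{bmatrix}x&\Delta y^\sim\\y&x^\sim\end{bmatrix},\qquad \det\mathsf M(x,y)=xx^\sim-\Delta yy^\sim,$$
are closed under multiplication, and products preserve the condition $y/x=O(s^{1-2k})$.

Consider the *generators* $\mathsf M(\theta,t\eta)$. Here $\theta$ is even of degree $2k$ with simple roots in $\pm i\mathcal I$, the polynomial $\eta$ is $1$ or $s$, and $t$ is real. On the imaginary axis, the determinant is $\theta^2-t^2\Delta|\eta|^2$. For small $t\neq0$, it is negative at each root of $\theta$ and positive at fixed nearby points on both sides. So all its $4k$ roots are simple and lie in $\pm i\mathcal I$. For each $\theta$ and $\eta$, restrict $t$ to a symmetric open interval in which this holds.

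Form the connected manifold $\mathcal X$ with a factor $\mathbb{RP}^1$ for each real root of $f_+$, and a factor $\mathbb{CP}^1$ for each conjugate pair of nonreal roots. The generators act on $\mathcal X$ by evaluation at these roots. Replacing $t$ by $-t$ inverts the action.

At $t=0$, the velocity in the factor belonging to a root $z$ is induced by
$$\frac1{\theta(z)}\begin{bmatrix}0&\Delta(z)\\1&0\end{bmatrix}\quad\text{or}\quad\frac z{\theta(z)}\begin{bmatrix}0&-\Delta(z)\\1&0\end{bmatrix}.$$
These two matrices have no common eigenvector, because $z\Delta(z)\ne0$.

Moreover, the tuples $(1/\theta(z))_z$ span, over $\mathbb R$, all tuples with conjugate symmetry. To see this, take $\theta=(s^2+\omega^2)\theta_0$ and vary $\omega$. The numbers $z^2$ are distinct, so the functions $\omega\mapsto1/(z^2+\omega^2)$ are linearly independent.

The velocities therefore span every tangent space of $\mathcal X$. By the inverse function theorem, every orbit of the generated group is open. Since $\mathcal X$ is connected, there is only one orbit. Hence some product of generators with nonzero parameters maps $((1:0))_z$ to $((c(z):1))_z$. Its first column satisfies (18).

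**Step 3: simple roots.** Multiply this product on the left by generators with parameter zero whose velocities form a basis of the tangent space at the target point. By moving their roots slightly, we may assume that the new polynomials $\theta$ are pairwise coprime and coprime to the determinant of the original product.

A given point of $\pm i\mathcal I$ is a root of $\theta^2-t^2\Delta\eta\eta^\sim$ for at most two values of $t$. Successive arbitrarily small changes of the original parameters therefore make the determinants of the original factors pairwise coprime. By the implicit function theorem, small values of the new parameters restore (18). The roots of the new determinants stay close to those of their polynomials $\theta$, so no roots coincide.

Finally, discard any factor whose parameter is zero, since it is a scalar matrix. The remaining product $\mathsf M(x,y)$ satisfies (18) and $y/x=O(s^{1-2k})$. Its determinant has only simple roots, all in $\pm i\mathcal I$. ∎
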